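\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ls}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Robust time-varying formation design for multi-agent systems with disturbances and link delays: Exact limits of position accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust time-varying formation problems are studied for second-order agents with bounded disturbances. The agents use relative measurements and messages over a fixed digraph with a spanning tree and known constant positive link delays. Measurements are noise-free and inputs are unconstrained. Firstly, a protocol is built from extended state observers driven by relative positions, and its formation center function is found. Then, for feasible formations, a necessary and sufficient condition is proved for prescribed asymptotic bounds on the relative position errors, in the maximum norm, to be reachable. Necessity covers all deterministic protocols, including nonlinear, time-varying and heterogeneous ones. The proposed protocol approaches every reachable set of bounds as its bandwidth grows. Furthermore, letting the delays vanish gives the arbitrary-accuracy conclusion of Wang, Xi, He and Liu without absolute measurements, under a feasibility condition that is also necessary. Finally, for $N$ double integrators with equal delays and equal disturbance bounds, the optimal error between neighbors is found exactly on directed rings and within a factor of four on all connected bidirectional graphs. On the latter, the worst-case loss of the best linear protocol is a factor of order $\log N$.
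\end{abstract}

\section{Introduction}\label{section1}

In formation control, a group of agents must keep a prescribed shape although each agent observes only a few others. Consensus-based protocols are a standard tool for this task \cite{ren}. They have been extended to shapes that change with time, where the shape must satisfy a feasibility condition \cite{dong}.

External disturbances deform the formation, and many designs aim to suppress them. Wang {\it et al}. \cite{wang} equipped each second-order agent with an extended state observer (ESO), a device due to Han \cite{han}. Their main result \cite[Theorem 2]{wang} states that, on a delay-free digraph with a spanning tree, a feasible time-varying formation is reached with any prescribed accuracy if the observer bandwidth is large enough. Their observer reads the absolute position and velocity of its agent. Arbitrarily accurate synchronization from relative measurements was obtained in the $H_\infty$ sense in \cite{peymani}. Recently, Stoorvogel {\it et al}. \cite{ssn} kept the output disagreement below any given level under bounded disturbances, by adaptive protocols that need neither the graph nor the disturbance bound. These results assume instantaneous links. For systems with delays, sufficient conditions were derived with a predictor-based ESO in \cite{wzqd} and by a scalability analysis in \cite{xie}.

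When information needs time to cross a link, a larger bandwidth cannot remove the whole error, and one must ask which accuracies are possible at all. For Gaussian noise and quadratic costs, optimal decentralized controllers with delays are known and are linear \cite{hochu,ll}. Much less is known for peak errors under bounded disturbances. Farnam and Sarlette \cite{fs} proved that the spacing error in a chain of $N$ double integrators with sampling period $\Delta t$ is at least of order $N\Delta t^2$. They allowed nonlinear and communicating controllers, but required them to be identical along the chain, and left the heterogeneous case for future work. To our knowledge, the reachable peak errors on a general digraph have not been characterized.

This paper gives such a characterization for a fixed digraph with a spanning tree, known constant delays, noise-free measurements and unconstrained inputs. Tolerances $\varepsilon_{ij}$ on relative position errors are assigned to any chosen pairs of agents. Each walk $w$ through these pairs has an explicit cost $J(w)$, determined by the delays, the disturbance bounds and the impulse response of an agent. For a feasible formation, the tolerances can be met to within any positive margin if and only if no closed walk costs more than the sum of its tolerances.

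The results go beyond the above works in three respects. Firstly, the condition is necessary and sufficient, and the ESO-based design is asymptotically optimal among all deterministic protocols. The conditions in \cite{wang,wzqd,xie} are sufficient conditions for particular designs. Secondly, in the delay-free setting of \cite{wang}, the exact feasibility condition is found and only relative positions are measured. The position error is of order $\sigma^{-2}$ at bandwidth $\sigma$, with a constant independent of the graph. Thirdly, for double integrators with equal delays and disturbance bounds, the growth law of \cite{fs} is established in continuous time for heterogeneous controllers on every connected bidirectional graph, with a matching upper bound. Linear protocols can miss this law by an unbounded factor. In return, the design relays messages and uses off-line knowledge of the graph, whereas \cite{wang} needs only one Laplacian eigenvalue and \cite{ssn} needs no graph data.

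Several ideas are borrowed. Indistinguishable executions and cycle conditions are classical in clock synchronization \cite{hmm}, where errors between neighbors are also known to grow with the diameter \cite{llw}. The recursions used in Section \ref{section4} are the work functions of online algorithms \cite{cl}, and the predictor is that of Artstein \cite{artstein}. That nonlinear control can improve peak performance was shown for centralized systems in \cite{st95}.

Section \ref{section2} states the problem and the protocol. Section \ref{section3} determines the formation center function and the motion around it. Section \ref{section4} proves the main theorem. Section \ref{section5} evaluates its condition on classes of graphs, and Section \ref{section6} concludes.

Notations: $\|\cdot\|$ is the maximum norm, and $\ls{h}=\limsup_{t\to\infty}\|h(t)\|$ for a signal $h$. The Laplace variable is $s$, $\theta_1=[1,0]^T$ and $\theta_2=[0,1]^T$. The number of elements of a set $S$ is $|S|$.

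\section{Problem description}\label{section2}

Let $N\ge2$ agents have the dynamics used in \cite{wang},
\begin{equation}\label{agent}
\dot p_i=v_i,\qquad \dot v_i=\alpha_pp_i+\alpha_vv_i+u_i+\omega_i,\qquad i=1,\dots,N.
\end{equation}
Here $p_i,v_i,u_i,\omega_i\in\mathbb R^n$ are the position, velocity, input and disturbance, and $\alpha_p,\alpha_v$ are any known real numbers. The design below acts on each coordinate separately, and the lower bounds use disturbances along one coordinate. All formulas are therefore written for $n=1$. Put $x_i=[p_i,v_i]^T$ and
\[
A=\begin{bmatrix}0&1\\ \alpha_p&\alpha_v\end{bmatrix},\qquad g(r)=\theta_1^Te^{Ar}\theta_2,\qquad \mathcal Py=\ddot y-\alpha_v\dot y-\alpha_py .
\]
Then $e^{Ar}\theta_2=[g(r),\dot g(r)]^T$ and $g(0)=0$. For double integrators, that is, $\alpha_p=\alpha_v=0$, one has $g(r)=r$.

A disturbance is \emph{admissible} if it is measurable and bounded and
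\begin{equation}\label{dist}
\|\omega_i(t)-\omega_j(t)\|\le\Delta(i,j)\quad\text{for all }i,j,t.
\end{equation}
The given bounds $\Delta(i,j)\ge0$ are symmetric, vanish for $i=j$ and satisfy the triangle inequality. Their maximum is $\bar\Delta$.

The interaction topology is a fixed digraph $G$ with a spanning tree. A link $(j,i)$ has a delay $\tau_{ji}>0$, after which agent $i$ receives the measurement $x_j-x_i$ and any message sent by agent $j$. Delay-free links are treated in Corollary \ref{cor1}. Let $d(l,i)$ be the least total delay of a directed path from $l$ to $i$, with $d(i,i)=0$ and $d(l,i)=\infty$ if there is no path. Define
\[
B_i(r)=\{l:d(l,i)\le r\},\qquad R=\min_l\max_i d(l,i)\in(0,\infty),
\]
and fix an agent $\rho$ that attains the minimum. Let $0=r_0<r_1<\dots<r_\nu=R$ be the values of $d$ in $[0,R]$. For $k=0,\dots,\nu-1$, put
\[
I_k=[r_k,r_{k+1}),\qquad B_i^k=B_i(r_k),\qquad \gamma_k=\int_{I_k}|g(r)|\,dr,
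\]
and let $\Gamma=\sum_k\gamma_k$. Note that $B_i(r)=B_i^k$ for $r\in I_k$.

A protocol is \emph{admissible} if it produces locally integrable inputs and each $u_i(t)$ is a function of $t$ and of the data
\begin{equation}\label{info}
\bigl\{x_l(\varsigma)-x_j(\varsigma):\ (l,j)\text{ is a link},\ 0\le\varsigma\le t-\tau_{lj}-d(j,i)\bigr\}.
\end{equation}
These are all the measurements that can have reached agent $i$ by time $t$. The function may depend on $i$ and on all problem data, so every deterministic scheme of relative sensing and message passing is included. The protocol is \emph{linear} if these functions are affine in the data. Since the delays are positive, the closed loop has a unique solution by the method of steps.

\begin{lem}\label{lem1}
Fix an admissible protocol and an initial state, and let the disturbances $\omega,\tilde\omega$ produce the states $x,\tilde x$.

(i) If $\omega_l=\tilde\omega_l$ on $[0,T-d(l,i)]$ for every $l$, then $x_i(T)=\tilde x_i(T)$.

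(ii) If $\tilde\omega_l=\omega_l+\omega_0$ for every $l$, then $\tilde p_l(T)=p_l(T)+\int_0^Tg(r)\omega_0(T-r)\,dr$ for every $l$.
\end{lem}

\begin{proof}
Let $\tau_0$ be the least link delay. For (i), we show by induction on $k$ that $x_l=\tilde x_l$ on $[0,\min\{k\tau_0,T-d(l,i)\}]$ for all $l$. The case $k=0$ is clear. Let $t\le\min\{(k+1)\tau_0,T-d(l,i)\}$. A datum $x_j(\varsigma)-x_{j'}(\varsigma)$ used by $u_l(t)$ has $\varsigma\le k\tau_0$ and
\[
\varsigma\le T-d(l,i)-d(j',l)-\tau_{jj'}\le T-\max\{d(j,i),d(j',i)\}.
\]
It is therefore the same in both solutions. So are $u_l(t)$ and $\omega_l(t)$, which completes the induction. For (ii), adding the response to $\omega_0$ to every $x_l$ changes no datum in \eqref{info} and hence no input. The result is the solution for $\tilde\omega$.
\end{proof}

Individual bounds $\|\omega_i\|\le D_i$ correspond to $\Delta(i,j)=D_i+D_j$ for $i\ne j$. Indeed, they imply \eqref{dist}. Conversely, if \eqref{dist} holds, subtracting the common signal $\max_l(\omega_l-D_l)$ gives $\|\omega_i\|\le D_i$, and by Lemma \ref{lem1}(ii) no relative position changes.

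The expected formation is given by continuous, piecewise continuously differentiable functions $f_i=[f_{ip},f_{iv}]^T$. Let $\mu_i=f_{iv}-\dot f_{ip}$. The formation is called \emph{feasible} if
\begin{equation}\label{feas}
\lim_{t\to\infty}\ \max_{0\le\vartheta\le1}\left\|\int_t^{t+\vartheta}(\mu_i-\mu_j)\,d\varsigma\right\|=0\quad\text{for all }i,j.
\end{equation}
Define reference signals by
\begin{equation}\label{ref}
\bar f_i=f_{ip}+b_i+\int_0^t\mu_\rho\,d\varsigma,\qquad \dot b_i=-b_i+\mu_i-\mu_\rho,\qquad b_i(0)=0,
\end{equation}
so that $\dot{\bar f}_i=f_{iv}-b_i$. For $\vartheta\in[0,1]$, integration by parts bounds $|b_i(t+\vartheta)-e^{-\vartheta}b_i(t)|$ by twice the maximum in \eqref{feas} with $j=\rho$. Hence $b_i(t)\to0$ for a feasible formation.

For an array $W=(W_l^k)$ with $1\le l\le N$ and $0\le k<\nu$, let $\|W\|_*=\sum_k\max_l|W_l^k|$. A real function $M_i(W)$ is a \emph{fusion map} for agent $i$ if:
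\begin{itemize}
\item[(M1)] it depends only on the entries $W_l^k$ with $l\in B_i^k$;
\item[(M2)] replacing every $W_l^k$ by $W_l^k+c_k$ increases it by $\sum_kc_k$;
\item[(M3)] $|M_i(W)-M_i(W')|\le\|W-W'\|_*$;
\item[(M4)] $M_i(0)=0$.
\end{itemize}
Given fusion maps and a bandwidth $\sigma\ge1$, the proposed protocol is
\begin{equation}\label{prot}
\left\{\begin{aligned}
&u_i=\mathcal P(\bar f_i+\chi_i)+a_i,\\
&a_i(t)=K_u\Bigl(e^{AR}\hat Y_{\rho i}(t-R)-\int_0^Re^{Ar}\theta_2a_i(t-r)\,dr\Bigr),\\
&\ddot\chi_i+2\sigma\dot\chi_i+\sigma^2\chi_i=\sigma^2M_i(\hat W_i),\\
&(\hat W_i)_l^k(t)=\int_{I_k}g(r)z_{li}(t-r)\,dr,\qquad l\in B_i^k .
\end{aligned}\right.
\end{equation}
The estimates $\hat Y_{li}$ and $z_{li}$ come from one ESO per link. With $y_i=p_i-\bar f_i-\chi_i$, the ESO of link $(j,i)$ is
\begin{equation}\label{eso}
\left\{\begin{aligned}
\dot X_{ji}&=AX_{ji}+\theta_2(a_j-a_i+Z_{ji})+[\beta_1,\beta_2]^T(y_j-y_i-\theta_1^TX_{ji}),\\
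\dot Z_{ji}&=\beta_3(y_j-y_i-\theta_1^TX_{ji}).
\end{aligned}\right.
\end{equation}
The pair $(\hat Y_{li},z_{li})$ is the sum of the pairs $(X,Z)$ along a fixed path of least delay from $l$ to $i$, and is zero for $l=i$. The gains are
\begin{equation}\label{gains}
K_u=[\alpha_p+\sigma^2,\ \alpha_v+2\sigma],\quad \beta_1=3\sigma+\alpha_v,\quad \beta_2=3\sigma^2+\alpha_p+\alpha_v\beta_1,\quad\beta_3=\sigma^3 .
\end{equation}
All controller states are zero for $t\le0$. The equation for $a_i$ is a linear Volterra equation and has a unique solution. In particular $a_\rho=0$.

Agent $i$ runs \eqref{eso} with the lag $\tau_{ji}$, using the measurement $p_j-p_i$ and the messages $a_j,\chi_j$, and observer states are relayed along the links. Thus $\hat Y_{li}(\varsigma)$ and $z_{li}(\varsigma)$ are known to agent $i$ at time $\varsigma+d(l,i)$. Since $d(\rho,i)\le R$, and $d(l,i)\le r_k$ for $l\in B_i^k$, the protocol is admissible. It measures no velocity and no absolute position.

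Let $\xi_i=p_i-f_{ip}$. The pairs of agents whose relative position matters form an undirected graph $H$, which need not be related to $G$. Each edge $\{i,j\}$ of $H$ carries a tolerance $\varepsilon_{ij}=\varepsilon_{ji}\ge0$.

\begin{df}\label{def1}
The tolerances $(\varepsilon_{ij})$ are \emph{reachable} if, for every $\eta>0$, some admissible protocol gives
\[
\ls{\xi_i-\xi_j}\le\varepsilon_{ij}+\eta\quad\text{for every edge }\{i,j\}\text{ of }H,
\]
for all initial states and all admissible disturbances. The least reachable common value of the tolerances is denoted by $\varepsilon^*$.
\end{df}

Three questions are addressed below: (i) how the agents move under protocol \eqref{prot}; (ii) which tolerances are reachable, and with which fusion maps; (iii) how $\varepsilon^*$ depends on the network.

\section{Formation center functions}\label{section3}

This section shows that, up to a small residual, the offset of agent $i$ from a common center is its fusion map applied to the true recent disturbances. Extend the disturbances by zero to $t<0$, and define
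\begin{equation}\label{W}
\delta_l=\omega_l-\omega_\rho,\qquad W_l^k(t)=\int_{I_k}g(r)\delta_l(t-r)\,dr .
\end{equation}
By \eqref{dist}, $\|W(t)\|_*\le\bar\Delta\Gamma$, and hence $|M_i(W(t))|\le\bar\Delta\Gamma$. The letter $C$ denotes constants that depend only on $\alpha_p$, $\alpha_v$ and an upper bound for $R$.

\begin{thm}\label{thm1}
Let the formation be feasible, and apply protocol \eqref{prot}--\eqref{gains} with any fusion maps and any $\sigma\ge1$. Define the formation center function $c=[c_p,c_v]^T$ by
\[
c(t)=e^{At}\bigl(x_\rho(0)-f_\rho(0)\bigr)+\int_0^te^{A(t-\varsigma)}\theta_2\omega_\rho(\varsigma)\,d\varsigma+\theta_1\int_0^t\mu_\rho(\varsigma)\,d\varsigma .
\]
For every initial state and admissible disturbance, the errors $x_i-f_i-c$, the controller states and the feedback inputs $u_i-\mathcal P\bar f_i$ are bounded, and
\begin{equation}\label{center}
\ls{\xi_i-c_p-M_i(W)}\le E_\sigma/\sigma,\qquad \ls{v_i-f_{iv}-c_v}\le E_\sigma,
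\end{equation}
where $E_\sigma=C\bar\Delta(\nu R+1/\sigma)$.
\end{thm}

\begin{proof}
Two elementary facts are used. For integers $0\le j<k\le3$, the impulse response of $s^j/(s+\sigma)^k$ has $L_1$ norm at most $C\sigma^{j-k}$, by rescaling time. Also, the impulse response of $\sigma^k/(s+\sigma)^k$ is a probability density with mean $k/\sigma$, so this filter changes a signal with Lipschitz constant $L$ by at most $kL/\sigma$. Transfer function identities below hold up to exponentially decaying terms.

Firstly, consider the observers. Let $Y_i=[y_i,\dot y_i]^T$. By \eqref{agent} and \eqref{prot},
\begin{equation}\label{Y}
\dot Y_i=AY_i+\theta_2(a_i+\omega_i).
\end{equation}
Let $e_{li}=Y_l-Y_i-\hat Y_{li}=[e_1,e_2]^T$. When the error equations of \eqref{eso} are summed along the path from $l$ to $i$, the disturbances telescope:
\[
\dot e_1=e_2-\beta_1e_1,\qquad \dot e_2=(\alpha_p-\beta_2)e_1+\alpha_ve_2+\omega_l-\omega_i-z_{li},\qquad \dot z_{li}=\beta_3e_1 .
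\]
By \eqref{gains}, the characteristic polynomial is $(s+\sigma)^3$, and
\begin{equation}\label{tf}
[e_1,\ e_2,\ z_{li}]=\frac{[\,s,\ s(s+\beta_1),\ \sigma^3\,]}{(s+\sigma)^3}\,(\omega_l-\omega_i).
\end{equation}
Hence $\ls{e_1}\le C\bar\Delta/\sigma^2$ and $\ls{e_2}\le C\bar\Delta/\sigma$.

Secondly, consider the predictor. For $t\ge R$, define
\begin{equation}\label{zeta}
\zeta_i(t)=Y_i(t)-Y_\rho(t)-\int_0^Re^{Ar}\theta_2\delta_i(t-r)\,dr .
\end{equation}
By \eqref{Y} and $a_\rho=0$,
\[
\zeta_i(t)=e^{AR}(Y_i-Y_\rho)(t-R)+\int_0^Re^{Ar}\theta_2a_i(t-r)\,dr,
\]
so $a_i(t)=-K_u\bigl(\zeta_i(t)+e^{AR}e_{\rho i}(t-R)\bigr)$. Differentiating \eqref{zeta} gives
\[
\dot\zeta_i=A\zeta_i+\theta_2a_i+e^{AR}\theta_2\delta_i(t-R)
=\begin{bmatrix}0&1\\-\sigma^2&-2\sigma\end{bmatrix}\zeta_i+\begin{bmatrix}\phi_1\\ \phi_2\end{bmatrix},
\]
where $\phi_1=g(R)\delta_i(t-R)$ and $\phi_2=\dot g(R)\delta_i(t-R)-K_ue^{AR}e_{\rho i}(t-R)$. The entries of $e^{AR}$ are bounded by $C$, and its upper right entry $g(R)$ is bounded by $CR$. Therefore $\ls{\phi_1}\le C\bar\Delta R$ and $\ls{\phi_2}\le C\bar\Delta(1+\sigma R)$. The components of $\zeta_i$ are
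\[
\zeta_{i1}=\frac{(s+2\sigma)\phi_1+\phi_2}{(s+\sigma)^2},\qquad \zeta_{i2}=\frac{-\sigma^2\phi_1+s\phi_2}{(s+\sigma)^2},
\]
which yields
\begin{equation}\label{zb}
\ls{\zeta_{i1}}\le C\bar\Delta(R+1/\sigma)/\sigma,\qquad \ls{\zeta_{i2}}\le C\bar\Delta(R+1/\sigma).
\end{equation}

Thirdly, consider $\chi_i$. The signal $W_l^k-W_i^k$ is Lipschitz in $t$, with constant at most
\[
\bar\Delta\Bigl(|g(r_k)|+|g(r_{k+1})|+\int_{I_k}|\dot g|\,dr\Bigr)\le C\bar\Delta R .
\]
By \eqref{tf}, for $l\in B_i^k$ the entry $(\hat W_i)_l^k$ is this signal filtered by $\sigma^3/(s+\sigma)^3$. The two therefore differ asymptotically by at most $C\bar\Delta R/\sigma$. Let
\[
\chi_i^*=M_i(W)-\sum_kW_i^k .
\]
By (M2), $\chi_i^*$ is the value of $M_i$ at the array $(W_l^k-W_i^k)$. By (M1) and (M3), it has Lipschitz constant at most $C\bar\Delta\nu R$, and $\langle M_i(\hat W_i)-\chi_i^*\rangle\le C\bar\Delta\nu R/\sigma$. Now $\chi_i$ is $M_i(\hat W_i)$ filtered by $\sigma^2/(s+\sigma)^2$. Splitting this input into $\chi_i^*$ and the remainder gives
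\begin{equation}\label{chib}
\ls{\chi_i-\chi_i^*}\le C\bar\Delta\nu R/\sigma,\qquad\ls{\dot\chi_i}\le C\bar\Delta\nu R .
\end{equation}

Finally, \eqref{Y} shows that $c=Y_\rho+\theta_1\int_0^t\mu_\rho\,d\varsigma$. From \eqref{ref} and \eqref{zeta},
\begin{align*}
\xi_i-c_p&=M_i(W)+\zeta_{i1}+(\chi_i-\chi_i^*)+b_i,\\
v_i-f_{iv}-c_v&=\int_0^R\dot g(r)\delta_i(t-r)\,dr+\zeta_{i2}+\dot\chi_i-b_i .
\end{align*}
Now \eqref{center} follows from \eqref{zb}, \eqref{chib} and $b_i\to0$. The observer errors, $Z_{ji}$, $\zeta_i$ and $(\chi_i,\dot\chi_i)$ are states of stable linear systems with bounded inputs, so they are bounded. Then so are $Y_i-Y_\rho$, $X_{ji}$, $a_i$ and $\ddot\chi_i$, which proves the boundedness claims.
\end{proof}

\section{Robust time-varying formation design}\label{section4}

This section first gives the design algorithm and then proves that it reaches every reachable set of tolerances.

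A walk of length $m\ge0$ in $H$ is a sequence $w=(i_0,\dots,i_m)$ in which consecutive agents are adjacent in $H$. Agents may repeat, and $w$ is closed if $i_m=i_0$. Define $\varepsilon(w)=\sum_{\kappa=1}^m\varepsilon_{i_{\kappa-1}i_\kappa}$ and
\begin{equation}\label{J}
\ell_r(w)=\min_{l_0\in B_{i_0}(r),\,\dots,\,l_m\in B_{i_m}(r)}\ \sum_{\kappa=1}^m\Delta(l_{\kappa-1},l_\kappa),\qquad
J(w)=\int_0^R|g(r)|\,\ell_r(w)\,dr .
\end{equation}
Thus $\ell_r(w)$ is the shortest route, measured by $\Delta$, that visits in turn the sets from which $i_0,\dots,i_m$ can hear within time $r$. If $w'$ starts where $w$ ends, then restricting a route to its two parts gives
\begin{equation}\label{super}
J(ww')\ge J(w)+J(w').
\end{equation}

\medskip
\noindent{\it Optimal Formation Design Algorithm}

Step 1: For a feasible formation, test the condition
\begin{equation}\label{walk}
J(w)\le\varepsilon(w)\quad\text{for every closed walk }w\text{ in }H.
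\end{equation}
If it fails, the tolerances are not reachable.

Step 2: Set $M_i(W)=\frac12\bigl(F_i(W)-F_i(-W)\bigr)$, where
\begin{equation}\label{F}
F_i(W)=\sup_{w:\ i_0=i}\left\{\sum_{k}\ \min_{l_0\in B_{i_0}^k,\dots,l_m\in B_{i_m}^k}\Bigl(W_{l_0}^k+\gamma_k\sum_{\kappa=1}^m\Delta(l_{\kappa-1},l_\kappa)\Bigr)-\varepsilon(w)\right\}.
\end{equation}
The supremum is over all walks in $H$ that start at $i$.

Step 3: Given the margin $\eta>0$, take $\sigma\ge1$ with $2E_\sigma/\sigma\le\eta$.

Step 4: Compute the gains from \eqref{gains}.

\begin{thm}\label{thm2}
Consider agents \eqref{agent} with disturbances \eqref{dist} on a fixed digraph with a spanning tree and known constant positive delays, and let the formation be feasible. The tolerances $(\varepsilon_{ij})$ are reachable if and only if \eqref{walk} holds. More precisely:

(i) If \eqref{walk} holds, Step 2 defines fusion maps. For every $\sigma\ge1$, every initial state and every admissible disturbance, protocol \eqref{prot}--\eqref{gains} has the properties of Theorem \ref{thm1} and gives
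\[
\ls{\xi_i-\xi_j}\le\varepsilon_{ij}+2E_\sigma/\sigma\quad\text{for every edge }\{i,j\}\text{ of }H.
\]

(ii) Let $w$ be a closed walk of length $m\ge1$. For every admissible protocol and every initial state, there are an admissible disturbance and an edge $\{i,j\}$ of $w$ with
\[
\ls{\xi_i-\xi_j}\ge\varepsilon_{ij}+\frac{J(w)-\varepsilon(w)}{m}.
\]

In particular, if $H$ has an edge, then $\varepsilon^*=\sup_wJ(w)/m$, where $w$ ranges over closed walks of length $m\ge1$.
\end{thm}

\begin{proof}
(i) Let $\bar\varepsilon$ be the largest tolerance. Any walk can be closed by appending fewer than $N$ edges. By \eqref{super} and \eqref{walk},
\begin{equation}\label{open}
J(w)-\varepsilon(w)\le N\bar\varepsilon\quad\text{for every walk }w.
\end{equation}
The expression in braces in \eqref{F} is within $\|W\|_*$ of $J(w)-\varepsilon(w)$, so $F_i$ is finite. Each such expression satisfies (M1)--(M3), and hence so does $F_i$. It follows that $M_i$ satisfies (M1)--(M4).

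Let $W=W(t)$ be the array \eqref{W}. By \eqref{dist},
\begin{equation}\label{lip}
|W_l^k-W_{l'}^k|\le\gamma_k\Delta(l,l')\quad\text{for all }k,l,l'.
\end{equation}
Let $\{i,j\}$ be an edge of $H$. Take a walk that starts at $j$ and prefix $i$ to it. This raises $\varepsilon(w)$ by $\varepsilon_{ij}$. It lowers none of the minima in \eqref{F}, because $W_l^k+\gamma_k\Delta(l,l_0)\ge W_{l_0}^k$ by \eqref{lip}. Therefore $F_i(W)\ge F_j(W)-\varepsilon_{ij}$. The same holds with $i$ and $j$ exchanged, and with $-W$ in place of $W$. Thus
\[
|M_i(W(t))-M_j(W(t))|\le\varepsilon_{ij}\quad\text{for all }t,
\]
and (i) follows from \eqref{center}.

(ii) Fix $T\ge R$ and an admissible disturbance on $[0,T-R]$. We construct $m+2$ continuations to $(T-R,T]$. For each $r\in[0,R)$, define functions on the agents by $h_{-1}^r=0$ and
\[
h_\kappa^r(l)=\min_{l'\in B_{i_\kappa}(r)}\bigl(h_{\kappa-1}^r(l')+\Delta(l',l)\bigr),\qquad\kappa=0,\dots,m.
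\]
The triangle inequality gives $|h_\kappa^r(l)-h_\kappa^r(l')|\le\Delta(l,l')$ for all $\kappa$. Consequently, if $l\in B_{i_\kappa}(r)$, the minimum is attained at $l'=l$, so
\begin{equation}\label{agree}
h_\kappa^r=h_{\kappa-1}^r\quad\text{on }B_{i_\kappa}(r).
\end{equation}
Unfolding the recursion shows that $h_m^r(l)\ge\ell_r(w)$ for every $l$. For $\kappa=-1,\dots,m$, let continuation $\kappa$ be
\[
\omega_l^\kappa(T-r)=\operatorname{sgn}(g(r))\,\min\{h_\kappa^r(l),\ell_r(w)\},\qquad 0\le r<R .
\]
It satisfies \eqref{dist} and is bounded by $m\bar\Delta$. Let $\xi_i^\kappa$ be the resulting value of $\xi_i(T)$.

By \eqref{agree}, $\omega_l^{\kappa}$ and $\omega_l^{\kappa-1}$ coincide on $[0,T-d(l,i_\kappa)]$ for every $l$. Lemma \ref{lem1}(i) gives
\begin{equation}\label{same}
\xi_{i_\kappa}^\kappa=\xi_{i_\kappa}^{\kappa-1},\qquad\kappa=0,\dots,m.
\end{equation}
Continuation $-1$ is zero, and continuation $m$ equals $\operatorname{sgn}(g(r))\ell_r(w)$ for all agents. Lemma \ref{lem1}(ii) gives $\xi_{i_0}^m-\xi_{i_0}^{-1}=J(w)$. Using \eqref{same} and $i_m=i_0$,
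\[
\sum_{\kappa=1}^m\bigl(\xi_{i_\kappa}^{\kappa-1}-\xi_{i_{\kappa-1}}^{\kappa-1}\bigr)
=\sum_{\kappa=1}^m\bigl(\xi_{i_\kappa}^{\kappa}-\xi_{i_{\kappa-1}}^{\kappa-1}\bigr)
=\xi_{i_0}^m-\xi_{i_0}^{-1}=J(w).
\]
Each term on the left is the error on one edge under one continuation. Hence, under some continuation, some edge of $w$ has at time $T$ an error at least equal to its tolerance plus $(J(w)-\varepsilon(w))/m$.

Choose such a continuation successively for $T=R,2R,\dots$. Later choices do not affect earlier states, and together they form one admissible disturbance. Some edge is selected infinitely often, which proves (ii). The equivalence and the formula for $\varepsilon^*$ follow from (i), (ii) and $E_\sigma/\sigma\to0$.
\end{proof}

\begin{rem}
\normalfont Step 2 can be made finite. If every tolerance is raised by $\eta$, then by \eqref{open} a walk longer than $(2\bar\Delta\Gamma+N\bar\varepsilon)/\eta$ gives less in \eqref{F} than the walk of length zero, whenever $\|W\|_*\le\bar\Delta\Gamma$. Omitting such walks preserves (M1)--(M4) and the values $M_i(W(t))$.

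For equal disturbance bounds $D$, Step 1 is also finite. Along a walk, keep for each $k$ the intersection $U_k$ of the sets $B_i^k$ met since the last reset. When it becomes empty, pay $2D\gamma_k$ and reset it to the current set. This greedy rule uses the fewest resets, so it computes $J(w)$. Hence $J(w)-\varepsilon(w)$ is a path weight in a finite graph with states $(i,U_0,\dots,U_{\nu-1})$. By \eqref{super} and \eqref{open}, condition \eqref{walk} holds exactly when no cycle of positive weight can be reached from a state $(i,B_i^0,\dots,B_i^{\nu-1})$. No polynomial bound on either computation is claimed.
\end{rem}

The next result concerns the setting of \cite[Theorem 2]{wang}, where links are instantaneous and velocities must also be accurate.

\begin{cor}\label{cor1}
Let $G$ have a spanning tree and delay-free links. The following are equivalent.

(a) For every $\varepsilon>0$ there is a protocol under which, for each initial state and admissible disturbance, some function $c$ satisfies $\ls{x_i-f_i-c}\le\varepsilon$ for all $i$.

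(b) The feasibility condition \eqref{feas} holds.

Under (b), for every $\sigma\ge1$ a linear protocol of the form \eqref{prot}--\eqref{gains} gives
\[
\ls{p_i-f_{ip}-c_p}\le C\bar\Delta/\sigma^2,\qquad\ls{v_i-f_{iv}-c_v}\le C\bar\Delta/\sigma,
\]
where $C$ depends only on $\alpha_p$ and $\alpha_v$.
\end{cor}

\begin{proof}
For any input, $\mu_i=\dot\xi_i-(v_i-f_{iv})$. Under (a), integrating this identity for $i$ and $j$ shows that the upper limit of the maximum in \eqref{feas} is at most $6\varepsilon$. As $\varepsilon$ is arbitrary, (b) follows. Under (b), operate every link with the deliberate delay $1/(N^2\sigma)$ and take $M_i(W)=\sum_kW_i^k$. Then $\nu\le N$, $R\le\nu R\le1/\sigma\le1$ and $\Gamma\le C/\sigma^2$. Theorem \ref{thm1} gives the stated bounds, and they imply (a).
\end{proof}

\begin{rem}
\normalfont In \cite{wang}, the uncompensated disturbance passes through $s(s+2\sigma)/(s+\sigma)^2$, which is of order $1/\sigma$ at a fixed nonzero frequency, and the error bound depends on the graph. The feasibility condition there is $\|\mu_i(t)\|\le\varepsilon_f$ for large $t$. If it is required for every $\varepsilon_f>0$, it is strictly stronger than \eqref{feas}. For one fixed $\varepsilon_f>0$ it does not give arbitrary accuracy, since a small nonzero constant $\mu_i-\mu_j$ violates \eqref{feas}. The definition in \cite{wang} also asks for bounded absolute states. By Lemma \ref{lem1}(ii), relative measurements cannot ensure this for double integrators, so Theorem \ref{thm1} bounds the states relative to the center.
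\end{rem}

\section{Analytical examples}\label{section5}

In this section, $\|\omega_i\|\le D$ with $D>0$, so $\Delta(i,j)=2D$ for $i\ne j$, and the formation is feasible. Call a collection of agents \emph{$r$-linked} if their sets $B_i(r)$ have a common element. In \eqref{J}, a route pays $2D$ whenever it moves, and it can stay in place exactly along $r$-linked blocks of the walk. For a walk of length $m$ and an integer $\lambda\ge1$, counting blocks gives
\begin{align}
\ell_r(w)&\le2Dm/\lambda&&\text{if all blocks of at most $\lambda$ consecutive agents are $r$-linked},\label{up}\\
\ell_r(w)&\ge2D\lfloor m/\lambda\rfloor&&\text{if no block of $\lambda+1$ consecutive agents is $r$-linked}.\label{low}
\end{align}

\begin{cor}\label{cor2}
(a) Let $H$ be complete, and let $d_*=\max_{i,j}\min_l\max\{d(l,i),d(l,j)\}$. Then
\[
2D\int_0^{d_*}|g(r)|\,dr\le\varepsilon^*\le2D\int_0^R2^{-\lfloor r/d_*\rfloor}|g(r)|\,dr .
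\]
For double integrators, $Dd_*^2\le\varepsilon^*\le6Dd_*^2$.

In (b) and (c), let the agents be double integrators, let all delays equal $\tau$, and let $H$ consist of the pairs joined by a link.

(b) If all links are bidirectional and $G$ has diameter $q$, counted in links, then
\[
\tfrac14D\tau^2q\le\varepsilon^*\le D\tau^2q .
\]

(c) If $G$ is a directed ring with $N\ge3$ agents, then
\[
\varepsilon^*=D\tau^2\Bigl(2(N-1)-\sum_{k=1}^{N-1}\frac1k\Bigr).
\]
\end{cor}

\begin{proof}
(a) Let $i,j$ attain $d_*$. For $r<d_*$ the sets $B_i(r)$ and $B_j(r)$ are disjoint, so the walk $(i,j,i)$ has $\ell_r=4D$. This gives the lower bound. Any collection of at most $2^k$ agents is $kd_*$-linked: pair the agents, replace each pair by an agent that reaches both within time $d_*$, and repeat. So \eqref{up} applies with $\lambda=2^{\lfloor r/d_*\rfloor}$. For $g(r)=r$, the upper bound is at most $Dd_*^2\sum_{k\ge0}(2k+1)2^{-k}=6Dd_*^2$.

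In (b) and (c), $I_k=[k\tau,(k+1)\tau)$ and $2D\gamma_k=D\tau^2(2k+1)$.

(b) A block of at most $2k+1$ consecutive agents of a walk lies within $k$ links of a middle one. By \eqref{up}, $J(w)\le D\tau^2\nu m$, and $\nu\le q$. For the lower bound, let $w$ be a shortest path of length $q$. No $2k+2$ consecutive agents on it lie within $k$ links of one agent. By \eqref{low} and $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
\[
J(w)\ge D\tau^2\sum_{2k+1\le q}(2k+1)\Bigl\lfloor\frac q{2k+1}\Bigr\rfloor\ge\tfrac14D\tau^2q^2 .
\]
Going along $w$ and back is a closed walk of length $2q$ that costs at least $2J(w)$, by \eqref{super}.

(c) Here $\nu=N-1$, and a collection is $k\tau$-linked exactly when it lies in an arc of $k+1$ agents. Thus \eqref{up} holds on $I_k$ with $\lambda=k+1$ for every walk. For the closed walk of length $N!$ that keeps circling the ring, \eqref{low} gives equality for every $k$. Hence $\varepsilon^*=D\tau^2\sum_{k=0}^{N-2}(2k+1)/(k+1)$, which is the stated value.
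\end{proof}

For a directed ring of six agents with $D=1\,\mathrm{m/s^2}$ and $\tau=0.1\,\mathrm s$, part (c) gives $\varepsilon^*=463/6000\,\mathrm m$, about $7.7\,\mathrm{cm}$. Walks of length two would give only $1\,\mathrm{cm}$, so long walks are essential in \eqref{walk}. For a bidirectional chain, part (b) gives the order $DN\tau^2$, the counterpart of the bound in \cite{fs} without identical controllers.

The last example shows that linear protocols do not suffice in Theorem \ref{thm2}. Define $\varepsilon^*_{\rm lin}$ as $\varepsilon^*$, but with linear protocols only. These may still be time-varying and heterogeneous.

\begin{thm}\label{thm3}
In the setting of Corollary \ref{cor2}(b), $\varepsilon^*_{\rm lin}\le8(1+2\ln N)\,\varepsilon^*$. If $G$ is the hypercube with $N=2^q$ agents and $q$ is even, then
\[
\varepsilon^*_{\rm lin}\ge\frac{(q+1)(q+2)}{12}D\tau^2\ge\frac{\log_2N}{12}\,\varepsilon^* .
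\]
\end{thm}

\begin{proof}
The upper bound uses the standard device of averaging over radii. Let $\pi_i^k$ be the average of the uniform distributions on $B_i(0),B_i(\tau),\dots,B_i(k\tau)$. The fusion maps $M_i(W)=\sum_{k,l}\pi_i^k(l)W_l^k$ give a linear protocol. For neighbors $i,j$,
\[
B_i(\kappa\tau)\subseteq B_j((\kappa+1)\tau)\subseteq B_i((\kappa+2)\tau).
\]
The total variation distance between the uniform distributions on the first two sets is
\[
1-\frac{|B_i(\kappa\tau)|}{|B_j((\kappa+1)\tau)|}\le\ln\frac{|B_i((\kappa+2)\tau)|}{|B_i(\kappa\tau)|}.
\]
These bounds sum to at most $2\ln N$ over $\kappa=0,\dots,k-1$, and the one remaining pair of distributions contributes at most $1$. So $\pi_i^k$ and $\pi_j^k$ are at distance at most $(1+2\ln N)/(k+1)$. By \eqref{lip},
\[
|M_i(W)-M_j(W)|\le\sum_{k<\nu}2D\gamma_k\frac{1+2\ln N}{k+1}\le2(1+2\ln N)D\tau^2q .
\]
Theorem \ref{thm1} and Corollary \ref{cor2}(b) give the first claim.

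For the hypercube, fix a linear protocol, an initial state and the disturbance on $[0,T-R]$. Let $\omega_l(T-r)=\psi_l^k\in[-D,D]$ for $r\in I_k$. Then $\xi_i(T)$ is a constant plus $\sum_{k,l}Q_i^k(l)\psi_l^k$ for some coefficients $Q_i^k(l)$. By Lemma \ref{lem1}, $Q_i^k(l)=0$ for $l\notin B_i^k$, and $\sum_lQ_i^k(l)=\gamma_k$. The largest error on an edge $\{i,j\}$ at time $T$, over all $\psi$, is at least
\begin{equation}\label{lin}
D\sum_{k,l}|Q_i^k(l)-Q_j^k(l)| .
\end{equation}
Fix $l$ and $k<q/2$, and orient all edges away from $l$. An agent $i$ at $\kappa_i$ links from $l$ has $q-\kappa_i$ outgoing and $\kappa_i$ incoming edges. Hence
\[
\sum_{i\to j}|Q_i^k(l)-Q_j^k(l)|\ge\sum_{i\to j}\bigl(|Q_i^k(l)|-|Q_j^k(l)|\bigr)=\sum_i(q-2\kappa_i)|Q_i^k(l)|\ge(q-2k)\sum_i|Q_i^k(l)| .
\]
Summed over $l$, the right side is at least $(q-2k)N\gamma_k$. There are $qN/2$ edges, so on some edge \eqref{lin} is at least
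\[
D\tau^2\sum_{k<q/2}(2k+1)\Bigl(1-\frac{2k}q\Bigr)=\frac{(q+1)(q+2)}{12}D\tau^2 .
\]
Repeating this at $T=R,2R,\dots$, as in Theorem \ref{thm2}(ii), proves the lower bound on $\varepsilon^*_{\rm lin}$. Finally, $\varepsilon^*\le D\tau^2q$ by Corollary \ref{cor2}(b).
\end{proof}

\section{Conclusions}\label{section6}

For feasible time-varying formations of second-order agents on a fixed digraph with a spanning tree and known positive delays, the reachable position tolerances under bounded disturbances were characterized by a condition on closed walks. An ESO-based protocol that measures only relative positions approaches all of them, and its formation center function was given explicitly. Without delays, arbitrary accuracy in both position and velocity is possible exactly under the feasibility condition \eqref{feas}. For double integrators with equal delays and disturbance bounds on bidirectional graphs, the optimal error between neighbors is of the order of the diameter, and linear protocols lose a factor of order $\log N$ in the worst case. With positive delays, velocity errors were bounded but not optimized. Sensor noise, input constraints and switching graphs were not treated.

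\end{document}
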